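\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\LARGE \bf Solving the Dubins Interval Problem by Moving Chords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Dubins interval problem, two points of the plane are to be joined by a shortest path of bounded curvature whose initial and final headings lie in given intervals. Manyam, Rathinam, Casbeer and Garcia classified the optimal $C^1$, piecewise $C^2$ paths. We give a short, self-contained proof of their classification. It rests on one operation: delete a part of the path, and restore the lost displacement by a straight segment at a point where the path already has the right direction. Neither Pontryagin's principle nor Dubins' theorem is used.
\end{abstract}

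\section{Introduction}

A Dubins vehicle moves forward in the plane and cannot turn with a radius smaller than $\rho$. Its shortest paths between two points with prescribed headings were determined by Dubins \cite{Dubins1957}, and were later derived from optimal control theory \cite{boissonnat,bui,kaya}. In the Dubins interval problem, each of the two headings may be chosen from an interval. Manyam and Rathinam \cite{MR} introduced this problem in order to bound the length of Dubins tours from below. They solved it by starting from Dubins' theorem and studying how the length of each type of path varies with the headings.

A more precise solution, a list of nine cases, is the main theorem of Manyam, Rathinam, Casbeer and Garcia \cite{MRCG}; see also \cite{MRCG2}. Their proof applies Pontryagin's minimum principle with complementary slackness conditions and examines the possible signs of an adjoint variable at the two targets. It takes four facts about this variable from \cite{boissonnat,bui}, and it relies on \cite{bui} to exclude certain paths with consecutive long arcs.

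This article proves that theorem without any of these tools. If the direction of the chord of a deleted piece is a heading of the remaining path, then the chord can be inserted at that heading, and a chord is shorter than the curve it spans. Using this observation, we show that an optimal path has at most one segment apart from end arcs that the intervals do not allow us to trim. All nine cases follow at once. Dubins' classification, for piecewise $C^2$ paths, comes out as a special case.

Local shortening arguments have a long history in this subject, and the plan of excluding a few patterns of consecutive segments goes back to \cite{Dubins1957}. The closest technique known to us is that of Eriksson-Bique, Kirkpatrick and Polishchuk \cite{EKP}. For a polygonal version of the problem with fixed headings, they translate subpaths between inflection edges or long edges and apply the triangle inequality; smooth paths are then treated as limits. Ayala, Kirszenblat and Rubinstein \cite{AKR} give another geometric proof for fixed headings, and inserting straight segments at parallel tangents is a known way of lengthening a path \cite{AR}. In both \cite{AKR} and \cite{kaya}, paths with four arcs are excluded by a second variation. Here that step takes a few lines and no computation (Lemma \ref{lemma:free}(c)), and the same lines handle the interval constraints.

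\section{Notations}

We identify the plane with $\mathbb{C}$ and scale it so that $\rho=1$. All paths are $C^1$ and piecewise $C^2$, have curvature at most $1$, and are parametrized by arc length. Up to translation, a path $\gamma$ is therefore given by its heading, a continuous and piecewise $C^1$ function $\theta:[0,T]\to\mathbb{R}$ with $|\theta'|\le 1$. Its length and its \emph{chord} (the vector from its first point to its last) are
\begin{align*}
\ell(\gamma)=T, \qquad z(\gamma)=\int_0^T e^{i\theta(t)}\,dt .
\end{align*}
When pieces are deleted or inserted, the parts are rejoined by translation. The result is a path whenever the tangent directions agree at the joins, and both lengths and chords add.

For $k=1,2$, let $\Theta_k=[\theta_k^{min},\theta_k^{max}]\subseteq[0,2\pi]$, with interior $\Theta_k^o$. A path is \emph{admissible} if $\theta(0)$ and $\theta(T)$ are equal, modulo $2\pi$, to a departure angle $\theta_d\in\Theta_1$ and an arrival angle $\theta_a\in\Theta_2$. It is \emph{feasible} if, in addition, its chord is the vector from target 1 to target 2. It is \emph{optimal} if it is a shortest feasible path.

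The letters $L$, $R$ and $S$ stand for a left arc ($\theta'=1$), a right arc ($\theta'=-1$) and a straight segment ($\theta'=0$). A subscript gives the angle of an arc, which is also its length. A \emph{degenerate form} of a word in these letters is obtained by omitting some of its segments.

\section{Main Result}

\begin{theorem}\label{theorem:main}
Let $\theta_k^{min}<\theta_k^{max}$ for $k=1,2$. Every optimal path has a type listed below for its angles $\theta_d,\theta_a$, or is a degenerate form of such a type. Throughout, $\psi>\pi$.

{\normalfont
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{clll}
\hline
Case & $\theta_d$ & $\theta_a$ & Path \\ \hline
1 & in $\Theta_1^o$ & in $\Theta_2^o$ & $S$, $L_\psi$, $R_\psi$ \\
2 & $\theta_1^{max}$ & $\theta_2^{max}$ & $LSR$ \\
3 & $\theta_1^{max}$ & $\theta_2^{min}$ & $LSL$, $LR_\psi L$ \\
4 & $\theta_1^{min}$ & $\theta_2^{min}$ & $RSL$ \\
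5 & $\theta_1^{min}$ & $\theta_2^{max}$ & $RSR$, $RL_\psi R$ \\
6 & $\theta_1^{max}$ & in $\Theta_2^o$ & $LS$, $LR_\psi$ \\
7 & $\theta_1^{min}$ & in $\Theta_2^o$ & $RS$, $RL_\psi$ \\
8 & in $\Theta_1^o$ & $\theta_2^{max}$ & $SR$, $L_\psi R$ \\
9 & in $\Theta_1^o$ & $\theta_2^{min}$ & $SL$, $R_\psi L$ \\ \hline
\end{tabular}
\end{center}
}
\end{theorem}

\textbf{Remark:} This statement implies Theorem 1 of \cite{MRCG}, whose numbering we keep. Cases 2--9 are identical. Case 1 of \cite{MRCG} places no condition on the angles, and it also lists $L_\psi R_\psi$ and $R_\psi L_\psi$, which are thus not needed as separate candidates. As we recall, V\'a\v{n}a and Faigl already remark in their work on the generalized problem \cite{VF} that these two candidates are not local minima, and we claim no priority for that observation.

\section{The chord principle}

All our comparisons of lengths use the following lemma.

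\begin{lemma}\label{lemma:chord}
Let $\gamma$ be optimal and let $\tilde\gamma$ be admissible. Denote the length saved and the displacement lost by
\begin{align*}
\Delta=\ell(\gamma)-\ell(\tilde\gamma),\qquad w=z(\gamma)-z(\tilde\gamma).
\end{align*}
If $w=|w|e^{i\phi}$ for some heading $\phi$ of $\tilde\gamma$, then $\Delta\le|w|$.
\end{lemma}

\begin{proof}
Insert a straight segment of length $|w|$ at a point of $\tilde\gamma$ with heading $\phi$. The new path is admissible and has chord $z(\tilde\gamma)+w=z(\gamma)$, so it is feasible. Hence $\ell(\tilde\gamma)+|w|\ge\ell(\gamma)$.
\end{proof}

\section{Proof of Theorem \ref{theorem:main}}\label{sec:proof}

Fix an optimal path $\gamma$ with heading $\theta$ and angles $\theta_d,\theta_a$.

\begin{lemma}\label{lemma:segments}
The path $\gamma$ consists of finitely many segments of types $L$, $R$ and $S$.
\end{lemma}

\begin{proof}
Suppose that $0<|\theta'|<1$ at some point inside a $C^2$ piece. Then this holds, with $\theta'$ of constant sign, on a closed interval $J$ of positive length less than $\pi$. Replace this part of $\gamma$ by the unit arc that runs through the same headings. By a change of variables, the arc has length $\int_J|\theta'|\,dt$ and chord $\int_J|\theta'|e^{i\theta}dt$, so
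\begin{align*}
\Delta=\int_J(1-|\theta'|)\,dt,\qquad w=\int_J(1-|\theta'|)\,e^{i\theta}\,dt .
\end{align*}
The headings on $J$ fill an interval shorter than $\pi$ and the weight $1-|\theta'|$ is positive, so $w$ points along one of these headings. Since $e^{i\theta}$ is not constant on $J$, we have $|w|<\Delta$, contrary to Lemma \ref{lemma:chord}. Thus, inside each $C^2$ piece, the continuous function $\theta'$ takes values in $\{-1,0,1\}$ and is constant.
\end{proof}

From now on segments are maximal, so consecutive segments have different types. Call an arc of $\gamma$ \emph{pinned} if
\begin{itemize}
\item it is the first segment, and is an $L$ with $\theta_d=\theta_1^{max}$ or an $R$ with $\theta_d=\theta_1^{min}$; or
\item it is the last segment, and is an $R$ with $\theta_a=\theta_2^{max}$ or an $L$ with $\theta_a=\theta_2^{min}$.
\end{itemize}
These are exactly the situations in which shortening the arc at a target, however slightly, moves the angle there past an endpoint of its interval. Every other arc is called \emph{free}.

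\begin{lemma}\label{lemma:trim}
Let $P$ be either end of a free arc $C$. For every small $\varepsilon>0$, one can delete a piece of $\gamma$ at $P$ whose chord is $\varepsilon e^{i\phi}$, where $\phi$ is a heading of $C$, so that an admissible path remains. As $\varepsilon\to0$, the piece shrinks to $P$ and $\phi$ tends to the heading at $P$.
\end{lemma}

\begin{proof}
If $C$ meets a straight segment at $P$, delete a length $\varepsilon$ of that segment. Otherwise, consider the subarc of $C$ at $P$ with a small angle $\eta$. Its chord is $2\sin(\eta/2)e^{i\phi}$, where $\phi$ is the heading at its midpoint.

If $P$ is an end of $\gamma$, delete this subarc. The new angle at $P$ stays in its interval because $C$ is not pinned. If $C$ meets an opposite arc at $P$, delete an angle $\eta$ from both arcs. The two subarcs run through the same headings in opposite orders, so the remaining parts have equal headings at the join, and the deleted chord is $4\sin(\eta/2)e^{i\phi}$. In both cases, choose $\eta$ so that the deleted chord has length $\varepsilon$.
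\end{proof}

We call this deletion \emph{trimming} at $P$. It saves a length of at least $\varepsilon$, and more than $\varepsilon$ if the deleted piece is curved.

\begin{lemma}\label{lemma:free}
Let $C$ be a free arc of $\gamma$ with angle $\psi$. Then
\begin{enumerate}[(a)]
\item $\psi>\pi$;
\item $C$ is not adjacent to a straight segment;
\item $C$ is not adjacent to another free arc.
\end{enumerate}
\end{lemma}

\begin{proof}
In each part we assume the opposite and contradict Lemma \ref{lemma:chord} for small $\varepsilon$.

(a) Let $\psi\le\pi$, and trim at both ends of $C$. Then $\Delta\ge2\varepsilon$ and
\begin{align*}
w=\varepsilon e^{i\phi_1}+\varepsilon e^{i\phi_2}
 =2\varepsilon\cos\frac{\phi_1-\phi_2}{2}\;e^{i(\phi_1+\phi_2)/2},
\end{align*}
where $0<|\phi_1-\phi_2|\le\psi\le\pi$. The cosine lies in $[0,1)$, so $|w|<\Delta$. The heading $(\phi_1+\phi_2)/2$ occurs near the middle of $C$, which has not been deleted, so Lemma \ref{lemma:chord} applies.

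(b) Measure angles from the direction of the straight segment, and let $s>0$ be its length. We have $\cos\psi<1$, since otherwise $C$ would consist of full circles and could simply be deleted. Trim at the other end of $C$, removing a chord $\varepsilon e^{i\phi}$ with $\cos\phi\to\cos\psi$. Also replace the straight segment by $L_\delta R_{2\delta}L_\delta$ with $\delta=\sqrt\varepsilon$. This piece starts and ends with heading $0$, takes every heading in $[-\delta,\delta]$, and has length $4\delta$ and chord $4\sin\delta$. Therefore
\begin{align*}
\Delta\ge s-4\delta+\varepsilon,\qquad w=s-4\sin\delta+\varepsilon e^{i\phi}.
\end{align*}
Since $\operatorname{Re}w\to s$ and $|\operatorname{Im}w|\le\varepsilon$, we have $\arg w=O(\varepsilon)$ and $|w|=\operatorname{Re}w+O(\varepsilon^2)$. In particular $\arg w\in[-\delta,\delta]$, so Lemma \ref{lemma:chord} applies. But $\delta-\sin\delta=O(\varepsilon^{3/2})$, and so
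\begin{align*}
\Delta-|w|\ge\varepsilon(1-\cos\phi)-O(\varepsilon^{3/2})>0 .
\end{align*}

(c) Let $C'$ be an adjacent free arc. Exchanging the names if necessary, assume that $C'$ is at least as long as $C$. The heading has a local extremum where the two arcs meet, so every heading of $C$ is also a heading of $C'$. Trim at the other end of $C$. This leaves $C'$ intact, and $w$ points along one of its headings. By (b), the deleted piece is curved, so $\Delta>\varepsilon=|w|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:main}]
Only the first and the last segment of $\gamma$ can be pinned. The segments that are not pinned are therefore consecutive, and each is straight or a free arc. By maximality and Lemma \ref{lemma:free}(b),(c), no two of them are adjacent. Hence there is at most one.

Let $A$ be $L$, $R$ or the empty word according as $\theta_d$ is $\theta_1^{max}$, $\theta_1^{min}$ or interior. Let $B$ be $R$, $L$ or the empty word according as $\theta_a$ is $\theta_2^{max}$, $\theta_2^{min}$ or interior. The pinned arcs are then precisely a first segment of type $A$ and a last segment of type $B$.

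If $\gamma$ has no free arc, it is $ASB$ or a degenerate form of it. If $\gamma$ has a free arc, of type $C$ and angle $\psi$, it is $AC_\psi B$ or a degenerate form of it, and $\psi>\pi$ by Lemma \ref{lemma:free}(a). Here $C\ne A$, because the free arc either follows an arc of type $A$ or is a first segment that is not pinned. In the same way, $C\ne B$. The words
\begin{align}
ASB \quad\text{and}\quad AC_\psi B,\ \ C\in\{L,R\}\setminus\{A,B\}, \label{eq:words}
\end{align}
for the nine choices of $(A,B)$ are the nine rows of the table.
\end{proof}

\section{Solution for Fixed Angles}

Lemmas \ref{lemma:chord}--\ref{lemma:free} do not use the assumption $\theta_k^{min}<\theta_k^{max}$. Shrinking one interval to a point gives Theorem 2 of \cite{MRCG}, and shrinking both gives the classification of \cite{Dubins1957} for piecewise $C^2$ paths.

\begin{theorem}\label{theorem:fixed}
Let the departure angle be fixed, and let $\theta_2^{min}<\theta_2^{max}$. Up to degenerate forms, and with $\psi>\pi$, every optimal path is
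\begin{enumerate}[{Case} 1:]
\item $LS$, $RS$, $LR_\psi$ or $RL_\psi$, if $\theta_a\in\Theta_2^o$;
\item $LSR$, $RSR$ or $RL_\psi R$, if $\theta_a=\theta_2^{max}$;
\item $LSL$, $RSL$ or $LR_\psi L$, if $\theta_a=\theta_2^{min}$.
\end{enumerate}
If instead both angles are fixed, every optimal path has one of the six types in Cases 2 and 3, up to degenerate forms.
\end{theorem}

\begin{proof}
When $\Theta_1$ is a point, an initial arc of either type is pinned. Let $A$ be the type of that arc, or $A=L$ if there is none. The argument leading to \eqref{eq:words} is unchanged, and $A\in\{L,R\}$ gives the three cases. When $\Theta_2$ is also a point, choose $B\in\{L,R\}$ in the same way.
\end{proof}

\end{document}
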